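\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Tt}{\boldsymbol{\mathcal{T}}}
\newcommand{\Dt}{\boldsymbol{\mathcal{D}}}
\newcommand{\St}{\boldsymbol{\mathcal{S}}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\cprank}[1]{\mathrm{rank}_{\mathrm{CP}}(#1)}

\title{Trading Depth for CP Rank in Second-order RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CPRNN is a second-order recurrent neural network (2RNN) whose weight tensor is given by a CP decomposition. Its rank counts the multiplications between state and input at each step. We ask whether a stack of CPRNN layers can reproduce a 2RNN with ranks that add up to less than the rank of its tensor. For linear activations and arbitrary hidden sizes, the answer depends on the inputs. On real-valued inputs and with a fixed output delay, depth generically saves at most a constant factor. On one-hot inputs from an alphabet of size $d$, every 2RNN with $n$ hidden units is reproduced exactly, one step late, by two layers of total rank $O(n\sqrt d)$, once $n$ is large enough in terms of $d$. One layer generically needs rank of order $nd$, and no number of layers goes below order $n\sqrt d$ at this delay. For $n=d$, the second layer lowers the rank from order $n^2$ to $O(n^{1.626})$. The construction moves the token boundaries by half a letter, which turns the recurrence into a matrix product, and then applies fast matrix multiplication. It follows that two-layer RNNs with multiplicative integration realize all large 2RNNs with a constant overhead in parameters, whereas one layer needs an overhead of order $d$.
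\end{abstract}

\section{Introduction}

Recurrent neural networks in which the input acts multiplicatively on the state are natural models of computation over symbols. Second-order RNNs (2RNNs) allow all such bilinear interactions, and their linear version coincides with weighted finite automata on one-hot inputs \citep{li2022}. Since their weight tensor is large, they are usually used in a restricted form. The MIRNN of \citet{wu2016} has one product per hidden unit. The model of \citet{sutskever2011} has $R$ products shared by all units.

\citet{lizaire2024} identified the latter as a 2RNN whose tensor has a CP decomposition of rank $R$. They named it CPRNN and showed how rank and hidden size control its expressivity. With hidden size $n$ and input dimension $d\le n$, a generic tensor has rank of order $nd$, so a CPRNN needs that many products to reach a generic 2RNN.

This is a statement about one layer. When layers are stacked, the number of products per step is the sum of their ranks, which we call the \emph{total rank}. A stack can compute functions that no single layer computes. We are interested in the functions that a single layer does compute, and we ask:
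\begin{itemize}
\item Can a stack reproduce a 2RNN with a total rank below the CP rank of its tensor?
\item If so, how small can the total rank be, and how many layers does it take?
\item Does depth change the comparison between MIRNNs and 2RNNs?
\end{itemize}

One expects the first answer to be no, up to a constant factor. For bilinear maps, arithmetic circuits of any depth beat the CP rank by at most a factor of two \citep{strassen1973}. We confirm this expectation for real-valued inputs. For one-hot inputs, we show that neither depth nor a delay in reporting the hidden state saves a single product on its own. Together, however, one extra layer and one step of delay replace $d$ by $\sqrt d$, for every 2RNN of sufficiently large hidden size. If only a low-dimensional output is required, the delay is unnecessary. Table~\ref{tab:summary} gives an overview.

\begin{table}[t]
\centering
\begin{tabular}{lllll}
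\toprule
Inputs & Layers & Delay & Least total rank & Reference\\
\midrule
real & any & $0$ or $1$ & $\Theta(nd)$ & Theorem~\ref{thm:rigid}\\
one-hot & $1$ & any & $\Theta(nd)$ & Theorem~\ref{thm:rigid}\\
one-hot & any & $0$ & $\Theta(nd)$ & Theorem~\ref{thm:rigid}\\
one-hot & $2$ or more & $1$ & $\Theta(n\sqrt d)$ & Theorems~\ref{thm:upper} and \ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Total rank needed to reproduce the hidden states of a generic linear 2RNN, for large $d$ and $n\ge m^m$ with $m=\lceil\sqrt d\rceil$. The hidden sizes of the stack are unrestricted. Corollary~\ref{cor:rates} treats smaller $n$.}
\label{tab:summary}
\end{table}

\paragraph{Summary of contributions}
We give a two-layer realization of every linear 2RNN on one-hot inputs whose total rank is, up to an additive $O(d)$, the rank of multiplying a $\sqrt d\times\sqrt d$ matrix by a $\sqrt d\times n$ matrix. We prove a lower bound of order $n\sqrt d$ at every depth, hidden size and fixed delay. The bounds match up to a constant for large $n$. For $n=d$ a gap remains between the exponents $1.5$ and $1.626$, and it closes if the exponent of matrix multiplication is $2$. We also show that the saving requires discrete inputs, and that it is available to MIRNNs.

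\paragraph{Related work}
The closest work is that of \citet{lizaire2024} on one layer, and that of \citet{lizaire2026}, who define deep CPRNNs and study the effect of depth on expressivity. \citet{levine2017} prove depth separations for recurrent arithmetic circuits. \citet{arefin2026} develop a tensor-rank theory of feedforward blocks, and \citet{ebrahimi2025} find experimentally that larger automata call for more CP factors. Lower layers have also been used to prepare simple transition matrices for a recurrent layer, through nonlinear table lookups \citep{peng2025}. In our setting every nonlinear operation is counted. We know of no earlier realization of general 2RNNs by stacks of total rank $o(nd)$ when $d\le n$.

Our tools have classical sources. The square-root split and the counting argument behind our lower bound follow \citet{paterson1973}. Codes made of two indices appear in simulations of automata by threshold networks \citep{alon1991}. Cutting symbols in two and pairing the halves anew is an elementary conjugacy in symbolic dynamics \citep{lind1995}. The split alone gives no saving here, because it needs two successive rounds of products inside the recurrent loop and a layer offers only one. Fast matrix multiplication lets us merge the two rounds.

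\section{Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\bv e_i$ for a canonical basis vector, $\odot$ for the entrywise product and $\circ$ for the outer product. The contraction of a tensor with a vector along mode $k$ is $\times_k$. ``Almost every'' and ``generic'' refer to Lebesgue measure on all the parameters of a model.

\subsection{CP decomposition}
The CP rank $\cprank{\Tt}$ is the least $R$ such that $\Tt=\sum_{r=1}^R\bv a_r\circ\bv b_r\circ\bv c_r$. Equivalently, it is the least number of rank-one matrices whose span contains all the slices $\Tt_{::k}$. It is invariant under changes of basis in each mode.

We denote by $\mu(m,n)$ the CP rank of the bilinear map $(\bv X,\bv Z)\mapsto\bv X\bv Z$ on $\R^{m\times m}\times\R^{m\times n}$. It is nondecreasing in both arguments and subadditive in $n$, and $\mu(mm',nn')\le\mu(m,n)\mu(m',n')$. The exponent $\omega$ of matrix multiplication satisfies $\mu(m,m)=m^{\omega+o(1)}$ \citep{bcs1997}.

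\subsection{Models}
All activation functions in this paper are linear.

\begin{definition}[2RNN, CPRNN, MIRNN]
A 2RNN $\Net$ of hidden size $n$ and input dimension $d\ge2$ has an initial state $\bv h^0\in\R^n$ and the update
\[
\bv h^t=\Tt\times_1\bv h^{t-1}\times_2\bv x^t+\bv V\bv h^{t-1}+\bv U\bv x^t+\bv b,\qquad \Tt\in\R^{n\times d\times n}.
\]
In a CPRNN of rank $R$, the first term is $\bv C(\bv A^\top\bv h^{t-1}\odot\bv B^\top\bv x^t)$, where $\bv A,\bv B,\bv C$ have $R$ columns. We call the $R$ products its \emph{gates}. An MIRNN has the update
\[
\bv h^t=\bs\alpha\odot\bv V\bv h^{t-1}\odot\bv U\bv x^t+\bs\beta_1\odot\bv V\bv h^{t-1}+\bs\beta_2\odot\bv U\bv x^t+\bv b .
\]
\end{definition}

An MIRNN of hidden size $N$ is a CPRNN of rank $N$.

\begin{definition}[Deep CPRNN]
A CPRNN of depth $L$ consists of $L$ CPRNNs of arbitrary hidden sizes. At time $t$, the first reads $\bv x^t$, and each of the others reads the new state of the layer below. The output $\bv y^t$ is a linear function of the state of the last layer. The \emph{total rank} is the sum of the ranks of the layers.
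\end{definition}

On one-hot inputs $\bv x^t=\bv e_{s_t}$, with letters $s_t\in[d]$, a 2RNN takes the form
\begin{equation}\label{eq:onehot}
\bv h^t=\bv M_{s_t}\bv h^{t-1}+\bv u_{s_t}.
\end{equation}
For a word $v=s_1\cdots s_k$, let $\bv M_v=\bv M_{s_k}\cdots\bv M_{s_1}$. One transition matrix can be absorbed into $\bv V$, so the relevant tensor is $\Dt\in\R^{n\times(d-1)\times n}$, defined by
\[
\Dt_{isk}=(\bv M_s-\bv M_d)_{ki}=\Tt_{isk}-\Tt_{idk}.
\]
Rank-one tensors of this format form a set of dimension $2n+d-3$. Hence, for almost every 2RNN,
\begin{equation}\label{eq:generic}
\frac{n^2(d-1)}{2n+d-3}\le\cprank{\Dt}\le\cprank{\Tt}\le nd .
\end{equation}

We call $\Net$ \emph{nondegenerate} if no nonzero polynomial vanishes on all the states that it reaches on one-hot inputs. The \emph{observability index} of a readout $\Om\in\R^{q\times n}$ is the least $\tau$ such that the rows of the matrices $\Om\bv M_v$ with $|v|\le\tau$ span $\R^n$. It is $0$ for $\Om=\bv I$. Almost every 2RNN is nondegenerate, and a fixed nonzero readout generically has $\tau\le\lceil\log_dn\rceil$ (Lemma~\ref{lem:generic}).

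\section{Theoretical results}

We compare architectures by the total rank that they need to compute a given function.

\begin{definition}
A deep CPRNN \emph{computes $(\Net,\Om)$ with delay $\delta$} if $\bv y^{t+\delta}=\Om\bv h^t$ for all $t\ge1$ and all one-hot input sequences. We denote by $R_{L,\delta}(\Net,\Om)$ the least total rank of such a network with at most $L$ layers, where $L=\infty$ allows any depth. We omit $\Om$ when it is the identity. We write $R^{\mathrm{real}}_{L,\delta}$ when equality is required on all real input sequences.
\end{definition}

\subsection{Total rank of deep CPRNNs: when the tensor rank is the answer}

\begin{theorem}\label{thm:rigid}
Let $\Net$ be nondegenerate. Then:
\begin{itemize}
\item $R_{1,\delta}(\Net,\Om)=\cprank{\Dt}$ for every delay $\delta$ and every $\Om$ with finite observability index.
\item $R_{\infty,0}(\Net)=\cprank{\Dt}$.
\item $\cprank{\Tt}/(2\delta+1)\le R^{\mathrm{real}}_{\infty,\delta}(\Net)\le\cprank{\Tt}$ for every delay $\delta$.
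\end{itemize}
\end{theorem}

\paragraph{Sketch of proof}
The first point is our baseline, and follows from the usual Hankel factorization of weighted automata. The other two adapt the argument of \citet{strassen1973}. We differentiate the output once in the previous state and once in the current input. Each gate evaluation contributes at most two rank-one matrices to this derivative, and only one during the current step. Although the reachable states form a countable set, the network is polynomial, so we can extend its correctness to an open set of states. Without delay, the output is affine in the current input, so we can also differentiate between one-hot vectors.

That last step fails with a delay. A stack can then multiply two functions of the same letter, and its behavior on one-hot vectors no longer determines its behavior between them. The next result uses this freedom.

\subsection{Total rank of deep CPRNNs: what a second layer saves}

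\begin{theorem}\label{thm:upper}
Let $m=\lceil\sqrt d\rceil$. Every 2RNN $\Net$ satisfies:
\begin{itemize}
\item $R_{2,1}(\Net)\le\mu(m,n)+m^2$.
\item $R_{2,0}(\Net,\Om)\le\mu(m,n)+(q+1)dm$ for every $\Om\in\R^{q\times n}$.
\end{itemize}
\end{theorem}

\paragraph{Sketch of proof}
Write each letter as a pair $s_t=(i_t,j_t)\in[m]^2$. The first layer pairs the second half of each letter with the first half of the next, by computing
\[
\bv X^t=\bv e_{i_t}\bv e_{j_{t-1}}^\top .
\]
The second layer acts on $i_t$ at once and postpones $j_t$. Its state is a matrix $\bv Z^t\in\R^{m\times n}$ whose row $j$ is what $\bv h^t$ would be if the current letter were $(i_t,j)$. The product $\bv X^t\bv Z^{t-1}$ selects the correct candidate for $\bv h^{t-1}$ and puts it in row $i_t$. A fixed linear map, which stores all the matrices $\bv M_s$, then produces the new candidates. The only bilinear operation in this layer is a matrix product, whatever the tensor of $\Net$.

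The schoolbook algorithm uses $m^2n\ge nd$ gates and gains nothing. However, long products need only $O(m)$ multiplications per column.

\begin{lemma}\label{lem:long}
For all positive integers $p,k,n$,
\[
\mu(p^k,n)\le(2ep)^k\,(n+p^{pk}).
\]
In particular, $\mu(m,n)\le2em\,(n+m^m)$.
\end{lemma}

At the level of exponents, this is a theorem of \citet{lotti1983}. We need a constant factor, so the appendix gives a short direct proof in the style of trilinear aggregation \citep{pan1980} and of \citet{cw1990}. More layers cannot improve the resulting order $n\sqrt d$.

\begin{theorem}\label{thm:lower}
Let $d\ge3$. For almost every $\Net$, every delay $\delta$ and every readout $\Om$ with finite observability index $\tau$,
\[
R_{\infty,\delta}(\Net,\Om)\ \ge\ n\sqrt{\frac{d-3}{\delta+\tau+1/2}}\;-\;(3n+2d+2).
\]
\end{theorem}

\paragraph{Sketch of proof}
The stack may have arbitrarily many weights. Over a bounded number of steps, however, they matter only through the linear responses that connect gates, inputs and outputs. With $R$ gates, the relevant responses are described by $O(R^2+R(n+d))$ numbers. These must determine $\Dt$ up to two changes of basis.

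\paragraph{Explicit bounds}
For fixed $d$ and $n\to\infty$, one layer generically needs at least $(d-1)/2-o(1)$ gates per hidden unit of $\Net$. With delay one, two layers need at most $2e\lceil\sqrt d\rceil+o(1)$, and any number of layers needs at least $\sqrt{2(d-3)/3}-3-o(1)$. When both dimensions grow, we obtain the following rates.

\begin{corollary}\label{cor:rates}
As $d\to\infty$, for almost every $\Net$, both $R_{2,1}(\Net)$ and $R_{\infty,1}(\Net)$ are:
\begin{itemize}
\item $\Theta(n\sqrt d)$ if $n\ge m^m$, where $m=\lceil\sqrt d\rceil$;
\item $n\,d^{1/2+o(1)}$ if $\log n/\log d\to\infty$;
\item at least of order $n^{3/2}$ and at most $O(n^{1.626})$ if $n=d$.
\end{itemize}
The third point also holds for $R_{2,0}(\Net,\Om)$ and $R_{\infty,0}(\Net,\Om)$, for a fixed nonzero scalar readout $\Om$. If $\omega=2$, the estimate in the second point holds whenever $d=o(n^2)$.
\end{corollary}

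In each of the three listed regimes, one layer needs rank $\Theta(nd)$. Raising the exponent $3/2$ in the third point would prove that $\omega>2$.

\subsection{Comparison with MIRNNs and 2RNNs}

Theorem~\ref{thm:upper} saves gates. It does not compress the $n^2d$ weights of the 2RNN, which move into a fixed linear map. In an MIRNN, however, each gate occupies a hidden unit, and $N$ hidden units come with $N^2$ recurrent weights. Saving gates therefore saves parameters.

\begin{corollary}\label{cor:mirnn}
Let $m=\lceil\sqrt d\rceil$.
\begin{itemize}
\item For almost every $\Net$, a one-layer MIRNN that computes $\Net$, with any delay, has hidden size at least $n^2(d-1)/(2n+d-3)$.
\item Every $\Net$ is computed with delay one by a two-layer MIRNN with hidden sizes $m^2+m$ and $\mu(m,n)+m+1$.
\end{itemize}
\end{corollary}

For $n\ge m^m$, the one-layer architecture has at least of the order of $n^2d^2$ parameters. The two-layer architecture has $O(n^2d)$, like the 2RNN itself. For $n=d$, the corresponding counts are of order at least $n^4$ and at most $n^{3.252}$, against $n^3$ for the 2RNN.

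\section{Conclusion}

For real-valued inputs and bounded delay, the CP rank of a generic 2RNN measures its multiplicative cost at every depth, up to a constant. For symbolic inputs, it can overestimate that cost by a factor of order $\sqrt d$. Two layers achieve this saving, and further layers improve it by at most a constant.

Our results concern exact computation with linear activations. They are asymptotic, and we do not claim a practical speedup. Two questions remain open. We have not determined the exact exponent when $n$ is a fixed power of $d$, nor shown that every efficient realization must contain a matrix multiplication algorithm. Also, our lower bounds for deep networks weaken as the delay grows, and we do not know whether long delays allow further savings.

\appendix
\section{Proofs}

We begin with two tools used in the proofs of Theorems~\ref{thm:rigid} and~\ref{thm:lower}.

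\paragraph{Unrolling a stack}
Consider a deep CPRNN of total rank $R$. Number its gates from $1$ to $R$ by increasing layer, and let $\ell(r)$ be the layer of gate $r$. Start the layers in an arbitrary joint state $\bv z$ and feed inputs $\bv x^0,\bv x^1,\dots$, where time is now counted from the first of these inputs. At step $k$, the vector of gate values is $\bv g^k=\bs\pi^k\odot\bs\rho^k$. Here $\pi^k_r$ is a linear form in the previous state of layer $\ell(r)$, and $\rho^k_r$ is a linear form in the current input of that layer.

\begin{lemma}\label{lem:unroll}
There are affine maps $\phi_k,\psi_k,\chi_k$ and matrices $\bv E_k,\bv F_k,\bv G_k,\bv P_k,\bv Q_k,\bv O_k$ such that
\begin{align*}
\bs\pi^k&=\phi_k(\bv z)+\sum_{j=0}^k\big(\bv E_{k-j}\bv x^j+\bv P_{k-j}\bv g^j\big),\\
\bs\rho^k&=\psi_k(\bv z)+\sum_{j=0}^k\big(\bv F_{k-j}\bv x^j+\bv Q_{k-j}\bv g^j\big),\\
\bv y^k&=\chi_k(\bv z)+\sum_{j=0}^k\big(\bv G_{k-j}\bv x^j+\bv O_{k-j}\bv g^j\big).
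\end{align*}
Moreover, $\bv E_0=0$ and $\bv P_0=0$, $(\bv P_k)_{rr'}=0$ unless $\ell(r')\le\ell(r)$, and $(\bv Q_k)_{rr'}=0$ unless $\ell(r')<\ell(r)$.
\end{lemma}

\begin{proof}
Treat the gate values as additional external inputs. What remains is an affine time-invariant system. Each of its states is thus an affine function of $\bv z$ plus a convolution of the inputs and gate values. The state of layer $\ell$ at step $k$ involves only gates of layers at most $\ell$, at steps at most $k$. The zero patterns follow, since $\pi^k_r$ reads layer $\ell(r)$ at step $k-1$, while $\rho^k_r$ reads layer $\ell(r)-1$, or the input, at step $k$.
\end{proof}

In particular, the two factors of $g^k_r$ involve only gate values that precede $(k,r)$ in lexicographic order.

\paragraph{Recovering $\Dt$ from outputs}
Suppose that $\Net$ is nondegenerate and that $\Om$ has finite observability index $\tau$. The reachable states lie in no affine hyperplane, so there are words $w_0,\dots,w_n$ leading to affinely independent states $\bv h_0,\dots,\bv h_n$. There are also words $v_1,\dots,v_n$ of length at most $\tau$ and output coordinates $\iota_1,\dots,\iota_n$ such that the row vectors $\bv o_c^\top=\bv e_{\iota_c}^\top\Om\bv M_{v_c}$ are independent.

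Let $y(a,s,c)$ be coordinate $\iota_c$ of the readout of $\Net$ after the word $w_a\,s\,v_c$. For $a,c\in[n]$ and $s\in[d-1]$, define
\begin{equation}\label{eq:hankel}
\St_{asc}=y(a,s,c)-y(0,s,c)-y(a,d,c)+y(0,d,c).
\end{equation}
By \eqref{eq:onehot},
\[
\St_{asc}=\bv o_c^\top(\bv M_s-\bv M_d)(\bv h_a-\bv h_0).
\]
Thus $\St$ and $\Dt$ differ by changes of basis in modes $1$ and $3$. A network that computes $(\Net,\Om)$ with delay $\delta$ has $y(a,s,c)$ as output coordinate $\iota_c$ after reading $w_a\,s\,v_c$ and $\delta$ further copies of the letter $d$.

\subsection{Proof of Theorem~\ref{thm:rigid}}

\paragraph{Upper bounds (all points)}
For real inputs, use a minimal CP decomposition of $\Tt$. For one-hot inputs, take $\bv V=\bv M_d$, keep the additive terms, and use a minimal CP decomposition of $\Dt$ padded with a zero slice. A delay is obtained by appending a shift register, which needs no gate.

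\paragraph{One layer (first point)}
Consider a one-layer CPRNN of rank $R$ that computes $(\Net,\Om)$ with delay $\delta$. Let $\bv z_a$ be its state after $w_a$. Its output coordinate $\iota_c$, after reading $v_c$ and $\delta$ copies of $d$, is an affine function of the state before $v_c$. Denote the linear part by $\tilde{\bv o}_c$. All first-order terms cancel in \eqref{eq:hankel}, which leaves
\[
\St_{asc}=\sum_{r=1}^R\big(\bv A^\top(\bv z_a-\bv z_0)\big)_r\,\big(\bv B^\top(\bv e_s-\bv e_d)\big)_r\,\big(\bv C^\top\tilde{\bv o}_c\big)_r .
\]
Hence $\cprank{\Dt}=\cprank{\St}\le R$.

\paragraph{Any depth (second and third points)}
We treat the two cases together. For the third point, let $\bv x(\bs\theta)=\bs\theta\in\R^d$. For the second, let $\delta=0$ and
\[
\bv x(\bs\theta)=\bv e_d+\sum_{s<d}\theta_s(\bv e_s-\bv e_d),\qquad\bs\theta\in\R^{d-1}.
\]
Take a stack of total rank $R$ that computes $\Net$ in the relevant sense. Let $Y(\bv z,\bs\theta)$ be its output $\bv y^\delta$ when it starts from $\bv z$ and reads $\bv x(\bs\theta)$ followed by $\delta$ zero vectors. Let $H(\bv h,\bs\theta)$ be the state of $\Net$ after one step from $\bv h$ on input $\bv x(\bs\theta)$. Both maps are polynomial, so
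\[
\mathcal Z=\{(\bv z,\bv h):Y(\bv z,\bs\theta)=H(\bv h,\bs\theta)\text{ for all }\bs\theta\}
\]
is a real algebraic set.

Every pair of states reached by the two networks on a common word belongs to $\mathcal Z$. For the third point, this holds by assumption. For the second, Lemma~\ref{lem:unroll} gives
\[
\bv g^0=\phi_0(\bv z)\odot\big(\psi_0(\bv z)+\bv F_0\bv x^0+\bv Q_0\bv g^0\big),
\]
with $\bv Q_0$ strictly lower triangular. For fixed $\bv z$, the vectors $\bv g^0$ and $\bv y^0$ are therefore affine in $\bv x^0$. Equality on one-hot vectors then extends to their affine hull.

We use four standard facts about semialgebraic sets \citep{dries1998}. Their projections are semialgebraic. One with empty interior lies in the zero set of a nonzero polynomial. A projection has a semialgebraic section over its image. Finally, a semialgebraic map on a nonempty open set is $C^2$ on a nonempty open subset. By nondegeneracy, the projection of $\mathcal Z$ to the $\bv h$ coordinates has nonempty interior. So there is a $C^2$ map $\bv h\mapsto\bv z(\bv h)$ on a nonempty open set such that
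\begin{equation}\label{eq:section}
Y(\bv z(\bv h),\bs\theta)=H(\bv h,\bs\theta).
\end{equation}

View all gate values as functions of $(\bv h,\bs\theta)$. Fix a point, and write $\partial^2f$ for the matrix $(\partial^2f/\partial h_i\partial\theta_s)_{i,s}$ at that point. For a gate value $g=\pi\rho$,
\begin{equation}\label{eq:leibniz}
\partial^2g=(\nabla_{\bv h}\pi)(\nabla_{\bs\theta}\rho)^\top+(\nabla_{\bv h}\rho)(\nabla_{\bs\theta}\pi)^\top+\pi\,\partial^2\rho+\rho\,\partial^2\pi .
\end{equation}
Functions of $\bv h$ alone or of $\bs\theta$ alone have $\partial^2=0$. By Lemma~\ref{lem:unroll}, the last two terms of \eqref{eq:leibniz} are thus linear combinations of the matrices $\partial^2g'$ of earlier gate values. At step $0$, the second term vanishes, because $\bs\pi^0$ does not depend on $\bs\theta$.

By induction, the matrices $\partial^2g$ for steps $0,\dots,\delta$ all lie in the span of $R+2\delta R$ matrices of rank at most one. The same holds for $\partial^2$ of each output coordinate. By \eqref{eq:section}, these last matrices are the slices $\Dt_{::k}$ in the second point and the slices $\Tt_{::k}$ in the third. This gives $\cprank{\Dt}\le R$ and $\cprank{\Tt}\le(2\delta+1)R$, respectively. \qed

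\subsection{Proof of Theorem~\ref{thm:upper}}

Fix an injection $s\mapsto(i(s),j(s))$ from $[d]$ to $[m]^2$. Write $\bv M_{ij}$ and $\bv u_{ij}$ for the data in \eqref{eq:onehot} of the letter with code $(i,j)$, and set them to zero for unused codes. Put $i_t=i(s_t)$, $j_t=j(s_t)$ and $j_0=1$.

\paragraph{Delay one (first point)}
The state of the first layer is a pair $(\bv X^t,\bv p^t)\in\R^{m\times m}\times\R^m$, with $\bv X^0=0$, $\bv p^0=\bv e_1$ and
\begin{equation}\label{eq:layer1}
p^t_j=\sum_{s:\,j(s)=j}x^t_s,\qquad X^t_{ij}=p^{t-1}_j\sum_{s:\,i(s)=i}x^t_s .
\end{equation}
This is a CPRNN of rank $m^2$. On one-hot inputs, $\bv p^t=\bv e_{j_t}$ and $\bv X^t=\bv e_{i_t}\bv e_{j_{t-1}}^\top$ for $t\ge1$.

The state of the second layer is a pair $(\bv Z^t,\bv y^t)\in\R^{m\times n}\times\R^n$. We regard the rows $\bv Z^t_j$ as vectors of $\R^n$ and initialize all of them to $\bv h^0$. With the abbreviation $\bv Y^t=\bv X^t\bv Z^{t-1}$, the update is
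\begin{equation}\label{eq:layer2}
\bv Z^t_j=\sum_{i=1}^m\bv M_{ij}\bv Y^t_i+\sum_{i=1}^m(\bv X^t\bv 1)_i\,\bv u_{ij},\qquad
\bv y^t=\sum_{i=1}^m\bv Y^t_i ,
\end{equation}
where $\bv 1$ is the all-ones vector. The terms containing $\bv u_{ij}$ are linear in the input of the layer. The others are fixed linear functions of $\bv X^t\bv Z^{t-1}$. A CP decomposition of the matrix product therefore makes \eqref{eq:layer2} a CPRNN of rank $\mu(m,n)$.

We claim that $\bv Z^t_{j_t}=\bv h^t$ for all $t\ge0$. This holds at $t=0$. If it holds at $t-1$, then row $i_t$ of $\bv Y^t$ equals $\bv h^{t-1}$ and the other rows vanish. Hence, for every $j$,
\[
\bv Z^t_j=\bv M_{i_tj}\bv h^{t-1}+\bv u_{i_tj},\qquad\bv y^t=\bv h^{t-1}.
\]
Taking $j=j_t$ proves the claim. The second identity shows that the network computes $\Net$ with delay one.

\paragraph{No delay (second point)}
Let the first layer store $\bv p^t$ and the $dm$ products $W^t_{sj}=x^t_s\,p^{t-1}_j$. The matrix $\bv X^t$ is linear in these products. Keep the update of $\bv Z^t$, and replace that of the output by
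\[
\bv y^t=\sum_{s=1}^d\sum_{j=1}^mW^t_{sj}\,\Om\big(\bv M_s\bv Z^{t-1}_j+\bv u_s\big).
\]
This takes $qdm$ more gates in the second layer. Only the term $(s_t,j_{t-1})$ can be nonzero, and it equals $\Om\bv h^t$ by the claim. \qed

\subsubsection{Proof of Lemma~\ref{lem:long}}

We first show that, for every integer $K\ge1$,
\begin{equation}\label{eq:block}
\mu\big(p,Kp^{2K-2}\big)\le(p+1)^{2K}.
\end{equation}
Let $f_1,\dots,f_p$ be real functions on $[p+1]$ that have mean zero and are orthonormal for the uniform distribution. Let $\xi_1,\eta_1,\dots,\xi_K,\eta_K$ be independent and uniform on $[p+1]$.

Index the columns of $\bv Z$ by pairs $(b,\kappa)$, where $b\in[K]$ and $\kappa$ assigns an index in $[p]$ to each of the $2K-2$ variables other than $\xi_b$ and $\eta_b$. Let $\Phi_{b,\kappa}$ be the product of $f_{\kappa(\zeta)}(\zeta)$ over these variables $\zeta$. Define
\[
\widehat X=\sum_{a=1}^K\sum_{i,j}X_{ij}\,f_i(\xi_a)f_j(\eta_a),\qquad
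\widehat Z=\sum_{b,\kappa}\sum_jZ_{j,(b,\kappa)}\,f_j(\eta_b)\,\Phi_{b,\kappa}.
\]
We claim that, for every row $i$ and every column $(c,\lambda)$,
\begin{equation}\label{eq:expect}
(\bv X\bv Z)_{i,(c,\lambda)}=\mathbb E\big[\widehat X\cdot\widehat Z\cdot f_i(\xi_c)\Phi_{c,\lambda}\big].
\end{equation}

Expand the right side, and consider a term with indices $a$ and $b$. It has mean zero if some variable occurs in exactly one of its three factors. The second factor contains every variable except $\xi_b$, and the third contains every variable except $\eta_c$. For the mean to be nonzero, the first factor must therefore contain both $\xi_b$ and $\eta_c$, which forces $a=b=c$. In that case, every variable occurs in exactly two factors. Orthonormality matches the corresponding indices and leaves $\sum_jX_{ij}Z_{j,(c,\lambda)}$. This proves \eqref{eq:expect}.

At each of the $(p+1)^{2K}$ sample points, $\widehat X\widehat Z$ is a linear form in $\bv X$ times a linear form in $\bv Z$. By \eqref{eq:expect}, every entry of $\bv X\bv Z$ is a fixed linear combination of these products. This proves \eqref{eq:block}.

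Now take $K=\lceil p/2\rceil$ and $n_0=Kp^{2K-2}\le p^p$. For both parities of $p$,
\[
\frac{(p+1)^{2K}}{n_0}=\frac{p^2}{K}\Big(1+\frac1p\Big)^{2K}=2p\Big(1+\frac1p\Big)^p\le2ep .
\]
Submultiplicativity gives $\mu(p^k,n_0^k)\le(2ep)^kn_0^k$. Splitting $n$ columns into $\lceil n/n_0^k\rceil$ groups of at most $n_0^k$ columns finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:generic}, we may assume that $\Net$ is nondegenerate. Suppose that a stack of total rank $R$ computes $(\Net,\Om)$ with delay $\delta$, and put $T=\delta+\tau$. Let $\bv z_a$ be its joint state after $w_a$, for $0\le a\le n$.

Apply Lemma~\ref{lem:unroll} from $\bv z_a$, with the letter $s$ read at step $0$. Each value $y(a,s,c)$ is an output coordinate at step $|v_c|+\delta\le T$. The terms containing $\chi_k$ and $\bv G_k$ cancel in \eqref{eq:hankel}, since the former do not depend on $s$ and the latter do not depend on $a$. Evaluating the gates in order, we see that $\St$ is a polynomial function of the following numbers, where $0\le k\le T$:
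\begin{enumerate}
\item The entries of $\bv P_k$ and $\bv Q_k$ allowed by Lemma~\ref{lem:unroll}. There are at most $R^2/2$ for $k=0$. For each $k\ge1$, their number is
\[
\#\{(r,r'):\ell(r')\le\ell(r)\}+\#\{(r,r'):\ell(r')<\ell(r)\}=R^2 .
\]
\item The entries of $\bv E_k$ and $\bv F_k$, at most $2(T+1)Rd$ numbers.
\item The vectors $\phi_k(\bv z_a)$ and $\psi_k(\bv z_a)$, which give $2(T+1)R(n+1)$ numbers.
\item The rows $\iota_1,\dots,\iota_n$ of $\bv O_k$, at most $(T+1)Rn$ numbers.
\end{enumerate}
The total is at most
\[
N=\big(T+\tfrac12\big)R^2+(T+1)(3n+2d+2)R .
\]
Including the two changes of basis, $\Dt$ lies in the image of a polynomial map with at most $N+2n^2$ arguments. This map depends only on $R$, $\delta$, $\tau$, the layer assignment $\ell$, the words $v_c$ and the coordinates $\iota_c$. There are countably many such choices.

If $N+2n^2<n^2(d-1)$, the image is a null set in $\R^{n\times(d-1)\times n}$. The tensor $\Dt$ is a surjective linear function of the parameters of $\Net$, so almost every $\Net$ avoids all these null sets. For such an $\Net$, every stack as above satisfies $N\ge n^2(d-3)$. Completing the square gives
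\[
\big(T+\tfrac12\big)\Big(R+\frac{T+1}{2T+1}(3n+2d+2)\Big)^2\ge n^2(d-3).
\]
The theorem follows, since $T+1\le2T+1$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

\paragraph{Lower bounds}
In every case $d\to\infty$ and $d=o(n^2)$, so $3n+2d+2=o(n\sqrt d)$. We also have $\delta+\tau\le1$, using Lemma~\ref{lem:generic} for the scalar readout with $n=d$. Theorem~\ref{thm:lower} then gives a lower bound of order $n\sqrt d$.

\paragraph{Upper bounds}
The additive terms in Theorem~\ref{thm:upper} are $O(n\sqrt d)$ in every case, so it suffices to bound $\mu(m,n)$. If $n\ge m^m$, Lemma~\ref{lem:long} gives $\mu(m,n)\le4emn$.

Suppose that $\log n/\log d\to\infty$. Fix $p\ge2$ and let $k=\lceil\log_pm\rceil$. Eventually $n\ge(pm)^p\ge p^{pk}$, and then
\[
\mu(m,n)\le2(2ep)^kn\le4ep\;m^{1+\log_p(2e)}\,n .
\]
Since $p$ is arbitrary, $\mu(m,n)\le n\,d^{1/2+o(1)}$.

If $n=d$, then $\mu(m,n)\le\mu(m,m^2)$. \citet{legall2018} show that the product of an $m\times m^2$ matrix by an $m^2\times m$ matrix has rank $O(m^{3.252})$. The rank of a matrix product is invariant under permutations of its three dimensions \citep{bcs1997}. Hence $\mu(m,n)=O(n^{1.626})$.

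Finally, for $m\le n$ we have $\mu(m,n)\le\lceil n/m\rceil\,\mu(m,m)\le n\,d^{(\omega-1)/2+o(1)}$, which gives the statement for $\omega=2$. \qed

\subsection{Proof of Corollary~\ref{cor:mirnn}}

The first point follows from Theorem~\ref{thm:rigid}, Lemma~\ref{lem:generic} and \eqref{eq:generic}, because an MIRNN of hidden size $N$ is a CPRNN of rank $N$.

For the second point, each unit in \eqref{eq:layer1} is either a linear form in the input or the product of such a form with a linear form in the previous state. The first layer is thus already an MIRNN, of hidden size $m^2+m$.

In the second layer, replace the state $(\bv Z^t,\bv y^t)$ by three groups of units: the $\mu(m,n)$ gate values $\bv g^t$, the $m$ entries of $\bv X^t\bv 1$, and one start unit. The first two groups are initialized to zero. The start unit equals $1$ at $t=0$ and $0$ afterwards. By \eqref{eq:layer2}, one fixed linear function of these units gives $\bv Z^t$ for all $t\ge0$, with the start unit supplying $\bv Z^0$. Each $g^t_r$ is then a linear form in the previous state times a linear form in $\bv X^t$, so the layer is an MIRNN. The output $\bv y^t$ is linear in $\bv g^t$. \qed

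\subsection{Additional lemma}

\begin{lemma}\label{lem:generic}
Almost every 2RNN is nondegenerate. For a fixed $\Om\ne0$, the observability index is at most $\lceil\log_dn\rceil$ for almost every 2RNN.
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the complex eigenvalues of $\bv M_d$, and write $\lambda^\nu=\prod_i\lambda_i^{\nu_i}$ for a vector $\nu$ of nonnegative integers. For $\nu\ne\nu'$, take the product of $\lambda^\nu-\lambda^{\nu'}$ over all orderings of the eigenvalues. It is symmetric in the eigenvalues, hence polynomial in the entries of $\bv M_d$. It is nonzero at a diagonal matrix of distinct primes. For almost every $\bv M_d$, all the numbers $\lambda^\nu$ are therefore distinct.

In particular, $\bv M_d$ is diagonalizable and does not have the eigenvalue $1$, so $\bv h\mapsto\bv M_d\bv h+\bv u_d$ has a fixed point $\bv h^*$. For almost every $\bv h^0$, the vector $\bv h^0-\bv h^*$ has no zero coordinate in an eigenbasis. In suitable complex affine coordinates, the state after $t$ copies of the letter $d$ is then $(\lambda_1^t,\dots,\lambda_n^t)$. A polynomial with coefficients $c_\nu$ that vanishes on these states satisfies $\sum_\nu c_\nu(\lambda^\nu)^t=0$ for all $t\ge0$. The Vandermonde determinant shows that all $c_\nu$ are zero.

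For the second statement, let $\bv o^\top$ be a nonzero row of $\Om$. Take the first $n$ words in order of length, starting with the empty word. They have length at most $\lceil\log_dn\rceil$, and they form a set closed under deleting the first letter. Choose a basis $(\bv o_v)$ of $\R^n$ indexed by these words, in which the empty word has the vector $\bv o$. We can choose the matrices $\bv M_s$ so that $\bv o_v^\top\bv M_s=\bv o_{sv}^\top$ whenever $sv$ is in the set. Then $\bv o^\top\bv M_v=\bv o_v^\top$ for all $n$ words. The determinant of these $n$ rows is thus a nonzero polynomial in the transition matrices, and it is nonzero almost everywhere.
\end{proof}

\end{document}
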